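# Optimal Carleman exponents for symmetric measures

Claude

*Autonomous unpublished manuscript*

Koloydenko proved that a measure invariant under a finite linear group is determined by its invariant moments if every generator of the invariant polynomials satisfies Carleman's condition. We study how far the exponent $1/2k$ in that condition can be lowered, generator by generator, for compact groups and minimal systems of homogeneous generators. A condition on the common real zeros of the generators gives determinacy among all measures and density of polynomials in $L_p$, $1\le p<\infty$. For almost every system of a finite reflection group, this condition describes exactly the exponents that work. The same holds for almost every system of any compact group, provided the exponents of all non-linear generators are lowered. For every compact group, we also find the best exponents that depend only on the degree, do not increase with it, and work for all systems.

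*Keywords:* Carleman's condition; compact groups; determinate measures; polynomial invariants; quasi-analyticity; reflection groups

## 1. Introduction

Consider an exchangeable random vector $X=(X_1,\dots,X_m)$, $m\ge2$, of which we know only the mixed moments of the elementary symmetric polynomials $e_1(X),\dots,e_m(X)$. By the main theorem of [8], these moments identify the law of $X$ among exchangeable laws if $\sum_k(\mathbb E e_n^{2k})^{-1/2k}=\infty$ for every $n$. This is a heavy demand: for $m\ge3$, even the standard normal law fails it. We will see that the two conditions

$$\sum_{k}(\mathbb E e_1^{2k})^{-1/2k}=\infty,\qquad \sum_{k}(\mathbb E e_2^{2k})^{-1/4k}=\infty \tag{1.1}$$

already identify the law among all laws. Neither exponent can be lowered, even if the original condition is kept for all the other $e_n$.

More generally, let the invariant polynomials of a compact linear group $G$ be minimally generated by homogeneous $f_1,\dots,f_N$ of degrees $d_1,\dots,d_N$. We ask: *for which $\gamma_1,\dots,\gamma_N\ge1$ may the exponent $1/2k$ for $f_n$ be replaced by $1/(2k\gamma_n)$?*

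Scaling suggests $\gamma_n=d_n$. Indeed, if $(\mathbb E|f_n|^k)^{1/k}=O(k^{d_n})$ for all $n$, then the norm of $X$ satisfies Carleman's condition. The guess is nevertheless wrong, because the $N$ series may owe their divergence to different ranges of $k$. For example, if every generator changes sign, then no choice with all $\gamma_n>1$ works, however close the $\gamma_n$ are to $1$. On the other hand, keeping the original condition for some generators can allow large gains for the others. We describe this trade-off exactly for almost every generating system of a finite reflection group, and in several ranges of exponents for all compact groups.

Section 2 fixes the algebraic notation. Section 3 reviews earlier work, states the three main theorems and proves their sufficiency parts. Section 4 constructs the indeterminate measures needed for necessity. Examples, among them the microimage group of [8], occupy Section 5, and Section 6 records what is left open.

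## 2. Compact groups and their fundamental invariants

Let $W=\mathbb R^m$, $m\geq1$, and let $G$ be a compact subgroup of $GL(W)$. We use a $G$-invariant Euclidean norm $|x|$. Write $W^G$ for the subspace of fixed vectors and $W'$ for its orthogonal complement. Averaging with respect to the Haar probability defines the Reynolds operator $\mathcal R$ on functions and its adjoint $\mathcal R^*$ on measures.

Let $\mathcal M^*$ be the set of positive Borel measures on $W$ with all moments finite, and let $\mathcal M^G_*$ consist of its $G$-invariant members. A *form* is a homogeneous real polynomial. In estimates, $c$ is a positive constant that may change from line to line.

**Definition 1.** A *fundamental system* is a minimal system $f=(f_1,\dots,f_N)$ of forms generating the algebra $\mathbb R[W]^G$. For $I\subset\{1,\dots,N\}$, put
$$Z_I=\{x\in W: f_n(x)=0\ \text{for all } n\in I\}.$$

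Fundamental systems exist by Hilbert's theorem. They are the tuples of invariant forms that give a basis of $\mathfrak m/\mathfrak m^2$, where $\mathfrak m$ is the ideal of invariants vanishing at $0$. Hence their degrees $d_1,\dots,d_N$ depend, up to order, only on $G$. They fill a dense open subset of the vector space $\mathcal F$ of all tuples of invariant forms of these degrees. "Almost every $f$" refers to Lebesgue measure on $\mathcal F$.

**Definition 2.** A fundamental system is *transversal* if every $Z_I\ne\{0\}$ contains a point at which $df_1,\dots,df_N$ are linearly independent.

For a finite reflection group, $N=m$, and the Jacobian of $f$ vanishes exactly on the reflecting hyperplanes ([7], Sections 3.5 and 3.13). Points off these hyperplanes are called *regular*. Transversality then means that every $Z_I\neq\{0\}$ contains a regular point.

## 3. Carleman exponents and determinacy of invariant measures

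A measure $P\in\mathcal M^*$ is *determinate* if no other member of $\mathcal M^*$ has its moments. Following [8], we call $P\in\mathcal M^G_*$ *$G$-determinate* if no other member of $\mathcal M_*^G$ has the same invariant moments $\int f^\alpha\,dP$, $\alpha\in\mathbb N^N$. Since $\int p\,dP=\int\mathcal Rp\,dP$ for invariant $P$, determinacy implies $G$-determinacy.

Carleman's condition for each coordinate implies determinacy [10] and density of polynomials in every $L_p$, $1\le p<\infty$ ([5], Theorem 2.3). Theorem 5.1 of [5] gives the Stieltjes exponent on an orthant, which corresponds to the generators $x_i^2$ of the group of sign changes. Theorem 1 of [8] applies [5] to the image of $P$ under $f$. Petersen [11] needs only determinacy of the marginals. Determinacy was later lifted through finite morphisms in [12], and through more general maps by the reduction theorem of [13], Section 8. Rotation invariant measures are studied in [1], the existence problem for compact groups in [4], and density of Weyl group invariants, by way of [5], in [2].

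Our sufficiency proof is a short localization argument in the spirit of [11] and [13]. The main work lies in the converse statements, for which we know of no earlier treatment. Their precursor is Mandelbrojt's theorem that every smooth function on a compact interval is a sum of two functions from quasi-analytic classes [9]; see also the remarks on sums of weights in [5], Section 3. We borrow from it the idea of alternating between widely separated ranges of $k$.

**Definition 3.** Let $1\le\gamma<\infty$. A function $u$ *satisfies $C(\gamma)$* under a finite positive measure $P$ if
$$\sum_{k=1}^\infty\Big(\int |u|^{2k}\,dP\Big)^{-1/(2k\gamma)}=\infty,$$
where $1/0=\infty$. The condition $C(\infty)$ is void. A vector $\gamma\in[1,\infty]^N$ is *admissible* for $f$ if every $P\in\mathcal M_*^G$ such that
$$f_n\text{ satisfies }C(\gamma_n)\text{ under }P,\qquad n=1,\dots,N, \tag{3.1}$$
is $G$-determinate.

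In these terms, [8] shows that $(1,\dots,1)$ is admissible when $G$ is finite.

**Theorem 1 (Carleman theorem with individual exponents).** *Let $f$ be a fundamental system of a compact group $G$, let $\gamma\in[1,\infty]^N$, and put $S=\{n:\gamma_n=1\}$. Consider the condition*
$$\text{there is an } n \text{ with }\ \gamma_n\le d_n\ \text{ and }\ Z_{S\cup\{n\}}=\{0\}. \tag{$\star$}$$

(1) *Assume $(\star)$ and let $P\in\mathcal M^G_*$ satisfy (3.1). Then $P$ is determinate in $\mathcal M^*$. For $1\le p<\infty$, the polynomials are dense in $L_p(P)$. Both $\mathbb C[W]^G$ and $\mathrm{Span}_{\mathbb C}\{e^{i\langle\lambda,f\rangle}:\lambda\in\Lambda\}$ are dense in the invariant subspace $L_p^G(P)$, for any $\Lambda\subset\mathbb R^N$ whose closure has an interior point.*

(2) *Condition $(\star)$ is also necessary for admissibility of $\gamma$ in each of the following cases:*

- (a) *no $\gamma_n$ lies in $(1,d_n]$;*
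- (b) *every non-linear generator has $\gamma_n>1$, and every generator with a zero in $Z_S\setminus\{0\}$ either changes sign on $Z_S$ or vanishes identically there;*
- (c) *$f$ is transversal.*

(3) *For almost every $f$, the second requirement in* (b) *holds whenever the first does. If $G$ is a finite reflection group, then almost every $f$ is transversal, so its admissible vectors are exactly those satisfying $(\star)$.*

The theorem of [8] holds whichever generators are chosen. The next result is the optimal statement of that kind, when the conditions depend only on the degree and are no stricter in higher degrees than in degree two.

**Theorem 2 (Exponents valid for all fundamental systems).** *Let $G$ be compact, and let $\beta_1,\beta_2,\ldots\in[1,\infty]$ satisfy $\beta_d\ge\beta_2$ for $d\ge3$. The vector $\gamma_n=\beta_{d_n}$ is admissible for every fundamental system if and only if both of the following hold:*

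- (i) *$W^G=\{0\}$ or $\beta_1=1$;*
- (ii) *$W'=\{0\}$, or $\beta_2=1$, or $W'$ is irreducible over $\mathbb R$ and $\beta_2\le2$.*

*In that case, (3.1) implies all the conclusions of Theorem 1(1).*

Thus no condition is needed on generators of degree three or more. When $W'\neq\{0\}$, the exponent $1/4k$ works for all choices of quadratic generators exactly when $W'$ is irreducible. For reducible $W'$ it works for some choices, and these can be identified without any genericity assumption.

**Theorem 3 (Triangular systems).** *Let $f$ be a fundamental system of a compact group. Assume that $\gamma_n>1$ if $d_n=2$, and that $\gamma_n>d_n$ if $d_n\ge3$. Let $\mathcal Q$ consist of the forms $f_n^2$ with $d_n=\gamma_n=1$ and the forms $f_n$ with $d_n=2$, $\gamma_n\le2$.*

*Then $\gamma$ is admissible if and only if there are subspaces $W=V_0\supsetneq\dots\supsetneq V_r=\{0\}$ and forms $q_1,\dots,q_r\in\mathcal Q$ such that each $q_j$ is invariant on $W$ under translations by $V_j$ and is definite on $V_{j-1}/V_j$. In that case, (3.1) implies all the conclusions of Theorem 1(1).*

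### 3.1. Sufficiency

Under a probability measure, write $\|u\|_k=(\mathbb E|u|^k)^{1/k}$.

**Lemma 1.** *Let a polynomial $u$ satisfy $C(\gamma)$, $\gamma<\infty$, under $\mu\in\mathcal M^*$.*

(1) *If $h\in L_q(\mu)$ with $q>1$, then $|h|\mu\in\mathcal M^*$ and $u$ satisfies $C(\gamma)$ under $|h|\mu$.*

(2) *If $|v|^\gamma\le c(1+|u|)$ $\mu$-a.e., then $v$ satisfies $C(1)$ under $\mu$.*

**Proof.** Rescaling $\mu$ does not affect $C(\gamma)$, so let $\mu$ be a probability. As $\|u\|_k$ is non-decreasing in $k$, condition $C(\gamma)$ is equivalent to $\sum_k\|u\|_{ak}^{-1/\gamma}=\infty$ for any fixed $a>0$.

With $p$ conjugate to $q$, Hölder's inequality gives $(\int|u|^{2k}|h|\,d\mu)^{1/2k}\le c\|u\|_{2kp}$. It also gives finiteness of the moments, which proves (1). For (2), we have $\|v\|_{2k\gamma}^\gamma\le c(1+\|u\|_{2k})\le c\|u\|_{2k}$, unless $u=0$ a.e., in which case $v$ is bounded. □

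For real polynomials $u_1,\dots,u_r$, put $\Omega_j(T)=\{|u_1|\le T,\dots,|u_j|\le T\}$ and $\Omega_0(T)=W$. We call $u_1,\dots,u_r$ a *chain* for $(f,\gamma)$ if:

- $\Omega_r(T)$ is bounded for every $T>0$;
- for each $j$ there is an $n$ with $\gamma_n<\infty$ such that $|u_j|^{\gamma_n}/(1+|f_n|)$ is bounded on every $\Omega_{j-1}(T)$.

**Proposition 1.** *Let $f_1,\dots,f_N$ be any generators of $\mathbb R[W]^G$, homogeneous or not. If $(f,\gamma)$ has a chain, then every $P\in\mathcal M_*^G$ satisfying (3.1) has the properties listed in Theorem 1(1).*

**Proof.** Let $\nu$ be a complex measure that annihilates all polynomials, and suppose that $|\nu|\in\mathcal M^*$ satisfies (3.1). We claim that $\nu=0$.

Fix $T$, let $\nu_j$ be the restriction of $\nu$ to $\Omega_j(T)$, and assume that $\nu_{j-1}$ annihilates all polynomials. For any polynomial $h$, Lemma 1 shows that $u_j$ satisfies $C(1)$ under $|h||\nu_{j-1}|$. The image of $h\nu_{j-1}$ under $u_j$ has all moments zero. It therefore vanishes, by the classical Carleman theorem applied to the Jordan decompositions of its real and imaginary parts. Evaluating it on $[-T,T]$ gives $\int h\,d\nu_j=0$.

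By induction, $\nu_r$ annihilates all polynomials. Its support is compact, so $\nu_r=0$. Letting $T\to\infty$ proves the claim.

If $Q$ has the moments of $P$, then the claim applies to $P-Q$, since $|P-Q|\le P+Q$. This is determinacy. If $h\in L_q(P)$, $q>1$, annihilates the polynomials, then the claim applies to $hP$. This gives density in $L_p(P)$. Applying the contractive projection $\mathcal R$ gives density of $\mathbb C[W]^G$ in $L_p^G(P)$.

For the exponentials we argue as in [5]. Let $h\in L_q(P)$ annihilate them. The smooth function $\lambda\mapsto\int e^{i\langle\lambda,f\rangle}h\,dP$ vanishes near an interior point $a$ of $\bar\Lambda$. Differentiating at $a$ shows that $e^{i\langle a,f\rangle}h$ annihilates $\mathbb C[W]^G$, and hence $L^G_p(P)$. So $h$ annihilates $L^G_p(P)$ too. □

Since $|x|^2$ is a polynomial in $f$, the generators themselves form a chain for $\gamma=(1,\dots,1)$. Proposition 1 thus contains Theorem 1 of [8] in full.

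**Proof of Theorem 1(1).** Take $n$ as in $(\star)$. Homogeneity and compactness of the unit sphere give
$$|x|\le c\sum_{j\in S\cup\{n\}}|f_j(x)|^{1/d_j}.$$
Hence $|x|^{\gamma_n}\le c_T(1+|f_n|)$ wherever $|f_j|\le T$ for all $j\in S$. So the $f_j$, $j\in S$, followed by $x_1,\dots,x_m$, form a chain. □

**Proof of sufficiency in Theorem 2.** The common kernel of the linear generators is $W'$, so (i) gives $Z_S\subset W'$. On $W'$, the form $|x|^2$ is a linear combination of the quadratic generators. If $W'=\{0\}$ or $\beta_2=1$, it follows that $Z_S=\{0\}$, and $(\star)$ holds with any $n\in S$.

If $W'$ is irreducible, then every invariant quadratic form on it is a multiple of $|x|^2$. Some quadratic generator is therefore definite on $W'$, and it verifies $(\star)$ when $\beta_2\le2$. □

**Proof of sufficiency in Theorem 3.** Choose linear coordinates in blocks $y^{(1)},\dots,y^{(r)}$ so that $V_j$ is the zero set of the first $j$ blocks. Then $q_j$ depends only on these blocks and is definite in $y^{(j)}$. Wherever the earlier blocks are bounded, $|y^{(j)}|^2\le c(1+|q_j|)$. The coordinates therefore form a chain. □

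## 4. Indeterminate invariant measures

### 4.1. A construction by alternating corrections

By a *cone* we mean a closed $G$-invariant set $Z\ne\{0\}$ that is a non-empty union of lines through the origin. Let $A$ be the algebra of restrictions to $Z$ of real invariant polynomials. Restriction to lines shows that $A=\bigoplus_j A_j$ is graded by degree. It also shows that an element of $A$ which is $O((1+|x|)^K)$ on $Z$ lies in the finite-dimensional space $A_{\le K}$.

**Definition 4.** An element $u\in A$ is *free on $Z$* if, for every $K\in\mathbb N$, there are $h_1,\dots,h_s\in A$ and continuous curves $a_1,\dots,a_s:\mathbb R\to Z$ of at most polynomial growth with the following properties.

- (F1) Every $p\in A$ that is $O((1+|x|)^K)$ on $Z\cap\{|u|\le1\}$ belongs to $\sum_j\mathbb R[u]h_j$.
- (F2) We have $u(a_i(t))=t$, and the matrices $(h_j(a_i(t)))_{i,j}$ have inverses bounded uniformly in $t$.

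Throughout this subsection, $M(k)$ is a positive non-decreasing sequence with $\sum_k1/M(k)<\infty$, and $L(k)\ge k$ is any sequence of integers.

**Theorem 4.** *Let $U$ consist of the function $|x|$ and finitely many elements that are free on a cone $Z$. There are probability measures $P,Q\in\mathcal M_*^G$ on $Z$ with equal moments and with $P(\{0\})>0=Q(\{0\})$, such that, for each $u\in U$ and infinitely many $k$,*
$$\|u\|_j\le M(j)\quad\text{under }P,\qquad k\le j\le L(k).$$

We need three lemmas. A *weight* is a continuous function $w\ge1$ on $Z$ of at most polynomial growth. The space
$$B(w)=\{p\in A: p=O(w)\text{ on }Z\}$$
is then finite-dimensional. By an *atomic* measure we mean a real signed measure with finite support in $Z$.

**Lemma 2.** *Let an atomic $\nu$ annihilate $B(w)$. For every finite-dimensional subspace $E\subset A$ and every $\varepsilon>0$, there is an atomic $\tau$ annihilating $E$ with $\int w\,d|\tau-\nu|<\varepsilon$.*

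**Proof.** The atomic $\mu$ with $\int w\,d|\mu|<\varepsilon$ define a convex set of functionals on $E$. Suppose that it does not contain the functional defined by $\nu$. Separation then gives a non-zero $p\in E$ with $\int p\,d\mu\le\int p\,d\nu$ for all these $\mu$. Testing on point masses yields
$$\varepsilon\sup_Z|p|/w\le\int p\,d\nu.$$
Thus $p\in B(w)$, the right-hand side is zero, and $p=0$, a contradiction. So some such $\mu$ agrees with $\nu$ on $E$, and we take $\tau=\nu-\mu$. □

**Lemma 3.** *For every $D\in\mathbb N$ and $\eta>0$, there is a real Schwartz function $\kappa$ on $\mathbb R$ such that*
$$\int t^l\kappa\,dt=\begin{cases}0,&0\le l\le D,\\1,&l>D,\end{cases}\qquad\int(1+|t|)^D|\kappa|\,dt<\eta,$$
*and $\big(\int(1+|t|)^k|\kappa|\,dt\big)^{1/k}=o(M(k))$ as $k\to\infty$.*

**Proof.** By dominated convergence, we can choose integers $n_i$, $i\geq1$, with $\sum_k1/M(\max(k,n_i))\le2^{-i}$. Put $b_k=\sum_i1/M(\max(k,n_i))$. Then $b_k$ is non-increasing, $\sum_k b_k\le1$, and $b_kM(k)\to\infty$.

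We use the standard cutoff construction ([6], Section 1.3). Let $\psi$ be the convolution of the indicator of $[-4,4]$ with the centered uniform probability densities of half-widths $1,1,b_1,b_2,\dots$. It is even, smooth, compactly supported and equal to $1$ on $[-1,1]$. The derivative of the uniform density of half-width $b$ is a measure of total variation $1/b$. Hence $\sup|\psi^{(j)}|\le b_k^{-k}$ for $j\le k+2$.

Let $\phi$ be the real Schwartz function with Fourier transform $\psi$. It has integral $1$, and all its higher moments vanish. Leibniz's rule, applied to $\xi^{D+1}\psi(\xi)$, gives
$$(1+t^2)|t|^k|\phi^{(D+1)}(t)|\le c\,2^kb_k^{-k}. \tag{4.1}$$

For $R\ge1$, put $\phi_R(t)=R^{-1}\phi(t/R)$ and
$$\kappa(t)=\phi_R(t-1)-\sum_{j=0}^D\frac{(-1)^j}{j!}\phi_R^{(j)}(t)=\frac{(-1)^{D+1}}{D!}\int_0^1(1-s)^D\phi_R^{(D+1)}(t-s)\,ds.$$
The first expression gives the required moments. The second gives
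$$\int(1+|t|)^k|\kappa|\,dt\le R^{k-D-1}\int(2+|t|)^k|\phi^{(D+1)}|\,dt.$$
For $k=D$, this is less than $\eta$ once $R$ is large. With such an $R$ fixed, (4.1) shows that its $k$th root is $O(1/b_k)=o(M(k))$. □

**Lemma 4.** *Let an atomic $\nu$ annihilate $B(w)$, and let $u\in U$ and $\varepsilon>0$. For every sufficiently large $k$, there is an atomic $\nu'$ annihilating $B(w')$, where $w'=w+\sum_{j=k}^{L(k)}|u|^j$, such that*
$$\int w\,d|\nu'-\nu|<\varepsilon,\qquad\int|u|^j\,d|\nu'|\le\tfrac14M(j)^j\quad(k\le j\le L(k)).$$

**Proof.** Let $w\le c(1+|x|)^K$. We first choose an integer $D$, an atomic $\tau$ with $\int w\,d|\tau-\nu|<\varepsilon/2$, and atomic measures $\sigma_{x,t}$ for $x\in\operatorname{supp}\tau$ and $t\in\mathbb R$.

If $u=|x|$, take $D=K$. Use Lemma 2 to make $\tau$ annihilate $A_{\le D}$, and put $\sigma_{x,t}=\delta_{tx}$.

If $u$ is free, take $h_j$ and $a_i$ from Definition 4, and choose $D$ with $w(a_i(t))\le c(1+|t|)^D$. Use Lemma 2 to make $\tau$ annihilate all $u^lh_j$ with $l\le D$. Let $\sigma_{x,t}$ be the measure on the points $a_i(tu(x))$ that satisfies $\int h_j\,d\sigma_{x,t}=h_j(x)$ for all $j$. By (F2), it exists, and its masses are bounded and continuous in $t$.

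In both cases, $w\le c(1+|t|)^D$ and $|u|\le c|t|$ on the support of $\sigma_{x,t}$. With $\tau$ now fixed, take $\kappa$ from Lemma 3 and set
$$\mu=\iint\sigma_{x,t}\,\kappa(t)\,dt\,d\tau(x).$$
All moments of $|\mu|$ are finite. If $\eta$ is small enough, then
$$\int w\,d|\mu|<\varepsilon/2,\qquad\Big(\int|u|^j\,d(|\mu|+|\tau|)\Big)^{1/j}=o(M(j)). \tag{4.2}$$

Let $p\in A_l$ in the first case, and $p=u^lh_j$ in the second. Then
$$\int p\,d\mu=\int t^l\kappa\,dt\int p\,d\tau=\int p\,d\tau,$$
because $\int p\,d\tau=0$ when $l\le D$. So $\tau-\mu$ annihilates $A$ in the first case and $\sum_j\mathbb R[u]h_j$ in the second. Since $w'=O(w)$ on $\{|u|\le1\}$, property (F1) shows that $\tau-\mu$ annihilates $B(w')$ in both cases, whatever $k$ is.

Take $k$ so large that $\int|u|^j\,d(|\mu|+|\tau|)\le M(j)^j/4$ for all $j\ge k$. By Richter's theorem ([14], Theorem 1.24), the integrals of finitely many integrable functions against a positive measure are reproduced by a finitely supported positive measure on the same space. Apply it to $\mu^+$ and $\mu^-$, with the functions $w$, $|u|^j$ for $k\le j\le L(k)$, and a basis of $B(w')$. If $\mu'$ is the difference of the resulting measures, then $\nu'=\tau-\mu'$ has the stated properties, by (4.2). □

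**Proof of Theorem 4.** Pick $v\in Z\setminus\{0\}$, and start with $w_0=1$ and $\nu_0=\delta_0-\delta_v$. The space $B(1)$ consists of the constants, so $\nu_0$ annihilates it.

Let $u_0,u_1,\dots$ run cyclically through $U$. Obtain $(\nu_{i+1},w_{i+1})$ from $(\nu_i,w_i)$ by Lemma 4, using $u_i$, $\varepsilon=2^{-i-2}$, and some $k_i>i$ with $M(k_i)\ge1$. The weights increase, so the $\nu_i$ converge in total variation to a measure $\nu$ with
$$\int w_i\,d|\nu-\nu_i|\le2^{-i-1},\qquad i\ge0. \tag{4.3}$$

Since $|x|$ is used infinitely often, each polynomial $p$ satisfies $|p|\le c\,w_i$ on $Z$ for all large $i$, with $c$ independent of $i$. Thus $|\nu|\in\mathcal M^*$. If $p\in A$, then $\int p\,d\nu_i=0$ for large $i$, and (4.3) gives $\int p\,d\nu=0$.

By (4.3) with $i=0$, we have $\nu(\{0\})\ge1/2$. Hence $\nu^+$ and $\nu^-$ have a common total mass $b\ge1/2$. Put $P=\mathcal R^*\nu^+/b$ and $Q=\mathcal R^*\nu^-/b$. These measures have equal moments, because $\nu$ annihilates $\mathcal Rp$ for every polynomial $p$. Also, $P(\{0\})>0=Q(\{0\})$.

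Finally, for $k_i\le j\le L(k_i)$ we have $|u_i|^j\le w_{i+1}$, so
$$\int|u_i|^j\,d|\nu|\le\tfrac14M(j)^j+\tfrac14\le\tfrac12M(j)^j.$$
As $u_i$ is invariant, this gives the bound under $P$. □

**Corollary 1.** *Suppose there is a cone $Z$ such that, for each $n$, either $f_n$ vanishes on $Z$, or $\gamma_n>d_n$, or $\gamma_n>1$ and $f_n$ is free on $Z$. Then $\gamma$ is not admissible.*

**Proof.** Apply Theorem 4 with $M(k)=k\log^2(k+1)$ and $L(k)=k$, including in $U$ all generators that are free on $Z$. Generators that vanish on $Z$ or have $\gamma_n=\infty$ satisfy (3.1) trivially. Every other generator satisfies
$$\|f_n\|_{k/d}\le cM(k)^d\quad\text{for infinitely many }k, \tag{4.4}$$
where $d<\gamma_n$ is either $d_n$ or $1$. For large such $k$, monotonicity shows that the first $\lfloor k/(2d)\rfloor$ terms of the series in $C(\gamma_n)$ sum to at least $c\,kM(k)^{-d/\gamma_n}$. This tends to infinity. So $P$ satisfies (3.1) and is not $G$-determinate. □

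### 4.2. Which generators are free

Call $a\in Z$ a *crossing point* of $u$ if there is a continuous curve $a(t)$ in $Z$, defined for $t$ near $0$, with $a(0)=a$ and $u(a(t))=t$.

**Lemma 5.** *Let $u\in A_d$, $d\ge1$. If every element of $A$ that vanishes at all crossing points of $u$ lies in $uA$, then $u$ is free on $Z$.*

**Proof.** Given $K$, choose homogeneous $h_1,\dots,h_s$ forming a basis of the image of $A_{\le K}$ in $A/uA$. Put $E=\sum_j\mathbb R[u]h_j$. Induction on the degree gives $A_{\le K}\subset E$.

Let $\Theta=Z\cap\{0<|u|\le1\}$. For (F1), we show by induction on the degree that any $p\in A$ which is $O((1+|x|)^K)$ on $\Theta$ belongs to $E$. Since $t\Theta\subset\Theta$ for $0<t\le1$, the homogeneous components of $p$ obey the same bound. We may thus assume that $p\in A_D$ with $D>K$.

The set of crossing points lies in $\bar\Theta$ and is stable under positive dilations, so $p$ vanishes on it. Hence $p=uq$ with $q\in A_{D-d}$. If $D-d\le K$, then $q\in E$. Otherwise, write $x\in\Theta$ as $ty$ with $|u(y)|=1$ and $0<t\le1$. Then
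$$|q(x)|=t^{D-d}|p(y)|\le c\,t^K(1+|y|)^K\le c(1+|x|)^K,$$
so $q\in E$ by induction. In both cases, $p\in E$.

By hypothesis, the $h_j$ are linearly independent on the set of crossing points. Choose $s$ crossing points at which their matrix is invertible. It stays invertible along the corresponding curves $a_i(t)$ for $|t|\le\delta$, if $\delta>0$ is small. For $\pm t\ge\delta$, put $a_i(t)=(|t|/\delta)^{1/d}a_i(\pm\delta)$. This multiplies each column of the matrix by a factor at least $1$, which proves (F2). □

**Proposition 2.** (1) *Let $V\neq\{0\}$ be an invariant subspace. An invariant form on $V$ that is a non-empty product of pairwise non-proportional, sign-changing irreducible polynomials is free on $V$.*

(2) *Let $V$ be the common kernel of a possibly empty set of linear generators. Every generator that changes sign on $V$ is free on $V$.*

(3) *If $f$ is transversal, $n\notin I$ and $Z_{I\cup\{n\}}\ne\{0\}$, then $f_n$ is free on $Z_I$.*

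**Proof.** (1) Let $u$ be the form. Each zero of $u$ with non-zero gradient is a crossing point. If $p\in A$ vanishes at all of these, then each $p\,\partial_lu$ vanishes on the zero set of $u$.

An irreducible real polynomial that changes sign divides every polynomial vanishing on its real zero set ([3], Theorem 4.5.1). So each irreducible factor of $u$ divides every $p\,\partial_lu$. Being a simple factor, it fails to divide some $\partial_lu$, and hence it divides $p$. Thus $u$ divides $p$, the quotient is invariant, and Lemma 5 applies.

(2) Write $f_n|_V=gh$, where $g$ is the product, taken without repetition, of the sign-changing irreducible factors of odd multiplicity. After a change of signs, $h\ge0$.

Every element of $G$ permutes the irreducible factors up to scalars, preserving multiplicities and the property of changing sign. It therefore multiplies $h$ by a scalar, and integration over the unit sphere of $V$ shows that this scalar is $1$. So $g$ and $h$ are invariant forms. Moreover, $g$ is non-constant, because $f_n$ changes sign on $V$.

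Suppose that $h$ is non-constant too. Extend $g$ and $h$ to $W$ by orthogonal projection. Then $f_n-gh$ vanishes on $V$, so
$$f_n=gh+\sum_jr_jf_j,$$
where the $f_j$ are the linear generators defining $V$ and the $r_j$ are forms of degree $d_n-1$. Applying $\mathcal R$ makes the $r_j$ invariant. Hence $f_n$ is a polynomial in generators of lower degree, contrary to minimality. So $h$ is constant, and (1) applies.

(3) Let $a\in Z_{I\cup\{n\}}$ be a point where $df$ is surjective, and let $\sigma$ be a continuous local right inverse of $f$ near $f(a)$. Consider points $y$ near $f(a)$ with $y_j=0$ for $j\in I\cup\{n\}$. Varying the $n$th coordinate shows that each $\sigma(y)$ is a crossing point of $f_n$ in $Z_I$.

An element of $A$ is a polynomial $F$ in the $f_j$, $j\notin I$. If it vanishes at the crossing points, then $F$ vanishes on an open part of the hyperplane $y_n=0$. So $y_n$ divides $F$, and Lemma 5 applies. □

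*Remark 1.* The obstruction is not confined to changes of exponent. Suppose that all generators change sign. Let $\Psi_k\ge0$ be non-increasing functions with $\sum_k\Psi_k(M(k))=\infty$ for some $M$ as in Section 4.1. Choose $L(k)$ so that $\sum_{j=k}^{L(k)}\Psi_j(M(j))\ge1$. Theorem 4 and Proposition 2(2) then show that the conditions $\sum_k\Psi_k(\|f_n\|_k)=\infty$, $n=1,\dots,N$, do not imply $G$-determinacy.

### 4.3. Necessity

**Proof of Theorem 1(2).** Assume that $(\star)$ fails. Then $Z=Z_S\ne\{0\}$, since otherwise $S$ would be non-empty and any $n\in S$ would verify $(\star)$. The generators indexed by $S$ vanish on $Z$. To apply Corollary 1, it remains to consider the $n$ with $1<\gamma_n\le d_n$. Each of them has $Z_{S\cup\{n\}}\ne\{0\}$.

In case (a), there is no such $n$. In case (b), $f_n$ vanishes on $Z$ or is free on it by Proposition 2(2). In case (c), it is free by Proposition 2(3). □

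**Proof of necessity in Theorem 2.** Coordinates on $W^G$, together with any fundamental system of $W'$, form a fundamental system of $W$. If (i) fails, apply Corollary 1 with $Z=W^G$, where all non-linear generators vanish.

If (ii) fails, then $W'\ne\{0\}$ and $\beta_d>1$ for all $d\ge2$. We choose the generators on $W'$ as follows. Those of odd degree change sign automatically. From each generator of even degree $d\ge4$, subtract the multiple of $|x|^d$ that makes its mean on the unit sphere of $W'$ zero. This does not alter its class in $\mathfrak m/\mathfrak m^2$, and the new generator changes sign.

The quadratic generators may be any basis of the invariant quadratic forms on $W'$. If $W'$ is reducible, the indefinite invariant forms make up a non-empty open set, so we choose a basis among them. If $W'$ is irreducible, then $\beta_2>2$. In either case, Proposition 2(2) and Corollary 1 apply with $Z=W'$. □

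**Proof of necessity in Theorem 3.** Suppose that no flag as in the statement exists. Build a partial flag with the same properties for as long as possible, ending at a subspace $V\ne\{0\}$. Every linear generator with $\gamma_n=1$ vanishes on $V$, since otherwise $V\cap\ker f_n$ would extend the flag.

Let $q\in\mathcal Q$ be non-zero and semidefinite on $V$, with kernel $V_q\subset V$, and write $q(\cdot,\cdot)$ for its bilinear form. Because $V_q$ does not extend the flag, $\{z\in W:q(z,V_q)=0\}$ is a proper subspace of $W$. It contains $V$. Choose $z\perp V$ outside these finitely many subspaces.

For each quadratic generator in $\mathcal Q$, the polynomial $F(v)=f_n(z+v)$ on $V$ is now either constant or unbounded in both directions. In the latter case, after subtracting a constant and choosing affine coordinates, it has one of the forms
$$q_0(y)\ \text{ with $q_0$ indefinite},\qquad\text{or}\qquad y_1+q_0(y'),\quad y'=(y_2,y_3,\dots),$$
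where $q_0$ is a quadratic form, possibly zero in the second case.

Both polynomials are free on $V$ for the trivial group, a property that does not depend on the affine coordinates. The first is irreducible or a product of two independent linear forms, so Proposition 2(1) applies. For the second, $u=y_1+q_0(y')$, use the polynomial coordinates $(u,y')$. A polynomial that is $O((1+|y|)^K)$ on $\{|u|\le1\}$ has degree at most $2K$ in $y'$. Take for $h_j$ the monomials in $y'$ of degree at most $2K$, and put $a_i(t)=(t-q_0(y'_i),y'_i)$, with the points $y'_i$ chosen so that $(h_j(y'_i))$ is invertible.

Apply Theorem 4 on $V$ to these polynomials and to $|v|$, with $M(k)=k\log^2(k+1)$. Translate the two resulting measures by $z$ and apply $\mathcal R^*$. The new measures are invariant and have equal moments. They give different masses to $\{|x|=|z|\}$, since $|z+v|^2=|z|^2+|v|^2$.

Averaging does not change the law of any $f_n$. Each generator with finite $\gamma_n$ is therefore constant almost surely or satisfies (4.4) with some $d<\gamma_n$. So (3.1) holds, and $\gamma$ is not admissible. □

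### 4.4. Generic systems

Invariants of odd degree can have common zeros that no choice of generators removes. For reflection groups, we move such zeros off the reflecting hyperplanes by a flow. It is the deterministic Dyson flow, which was studied through symmetric polynomials for the classical root systems in [15]. Let $Y_d$ be the common zero set of the invariant forms of odd degree at most $d$, with $Y_0=W$.

**Lemma 6.** *Let $G$ be a non-trivial finite reflection group and let $v\in Y_d$. There are regular points $v_t\in Y_d$, $t>0$, such that $p(v_t)\to p(v)$ as $t\to0$ for every invariant polynomial $p$.*

**Proof.** Let $\alpha_1,\dots,\alpha_r$ be unit normals to the reflecting hyperplanes. On the regular set, put
$$\pi(x)=\prod_i\langle\alpha_i,x\rangle,\qquad\xi=\nabla\log|\pi|=\sum_i\frac{\alpha_i}{\langle\alpha_i,x\rangle}.$$
If $p$ is an invariant form, then $\langle\alpha_i,\nabla p\rangle$ vanishes on the $i$th hyperplane. So $\xi p=\langle\xi,\nabla p\rangle$ is zero or an invariant form of degree $\deg p-2$. Along an integral curve $x_t$ of $\xi$, we therefore have the finite expansion
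$$p(x_t)=\sum_j\frac{t^j}{j!}(\xi^jp)(x_0). \tag{4.5}$$

The polynomial $\Delta\pi$ is odd under every reflection. It is thus divisible by $\pi$, and hence zero. This identity and the inequality of the means give
$$|\xi|^2=\sum_i\langle\alpha_i,x\rangle^{-2}\ge r|\pi|^{-2/r}.$$
Consequently,
$$\frac d{dt}|\pi(x_t)|^{2/r}\ge2,\qquad\frac d{dt}|x_t|^2=2r.$$
So the curves exist for all $t\ge0$, and $|\pi(x_t)|^{2/r}\ge2t$.

Fix $t>0$, let regular starting points $x_0$ tend to $v$, and let $v_t$ be a limit point of the corresponding $x_t$. Then $v_t$ is regular, and (4.5) holds with $v_t,v$ in place of $x_t,x_0$. Since $\xi$ lowers degrees and preserves their parity, $v_t\in Y_d$. The convergence also follows from (4.5). □

**Proof of Theorem 1(3).** Fix a set $S$ of indices of linear generators. A generator of odd degree changes sign on the subspace $Z_S$ or vanishes on it. A generator of even degree can violate (b) only if its maximum or minimum on the unit sphere of $Z_S$ is zero. This happens for at most two members of the family $f_n+s|x|^{d_n}$, $s\in\mathbb R$. Fubini's theorem, applied to the finitely many pairs $(S,n)$, gives the first assertion.

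Now let $G$ be a finite reflection group. If it is trivial, then every $f$ is transversal, so assume it is not. Fix $I$, and let $E\subset\mathcal F$ be the semialgebraic set of tuples for which $Z_I$ contains a regular point. We claim that every tuple with $Z_I\ne\{0\}$ lies in $\bar E$.

Take $v\in Z_I\setminus\{0\}$. Call $n\in I$ *forced* if all invariant forms of degree $d_n$ vanish at $v$. In that case $d_n$ is odd, and multiplication by powers of $|x|^2$ shows that $v\in Y_{d_n}$. Let $d$ be the largest forced degree, or $0$ if there is none, and take $v_t$ from Lemma 6.

For forced $n$, we have $f_n(v_t)=0$. For every other $n\in I$, choose an invariant form $p_n$ of degree $d_n$ with $p_n(v)\ne0$, and, for small $t$, replace $f_n$ by
$$f_n-\frac{f_n(v_t)}{p_n(v_t)}\,p_n.$$
The new tuples lie in $E$ and converge to $f$ as $t\to0$, which proves the claim.

The set $\bar E\setminus E$ is semialgebraic of dimension less than $\dim\mathcal F$ ([3], Proposition 2.8.13), so it has measure zero. Taking the union over $I$ completes the proof. □

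## 5. Examples

### 5.1. Exchangeable laws

Let $G$ permute $m\ge2$ coordinates, and let $f_n=e_n$. Then $\gamma$ is admissible if and only if $\gamma_1=1$ and $\gamma_2\le2$. Sufficiency follows from $(\star)$, since $e_1^2-2e_2=|x|^2$. For necessity, apply Corollary 1 to the cones generated by the orbits of $(1,0,\dots,0)$ and $(1,-1,0,\dots,0)$. Only $e_1$ is non-zero on the first, and only $e_2$ on the second.

For $m\ge3$, condition (1.1) covers laws that satisfy neither the hypothesis of [8] for these generators nor that of [5], Theorem 2.3, in any basis. Put $k_1=2$, $k_{i+1}=2^{k_i}$ and $R_i=k_{i+1}^4$. Let $v_i=R_i(1,0,\dots,0)$ for odd $i$, and $v_i=R_i(1,-1,0,\dots,0)$ for even $i$. Let $P$ be the probability proportional to the sum of the standard normal law and $\sum_iR_i^{-k_i}\mathcal R^*\delta_{v_i}$.

At $k=k_{i+2}/4$, we have $\|e_1\|_k=O(\sqrt k)$ for odd $i$, and $\|e_2\|_k=O(k)$ for even $i$. So (1.1) holds. The normal component makes $e_m$ fail $C(1)$. A linear form that is not a multiple of $e_1$ has $L_k$ norm at least $cR_i^{1/2}\ge ck^2$ for $2k_i\le k\le2k_{i+1}$, so it fails $C(1)$ as well.

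### 5.2. The microimage group

The group of order 16 in [8], Section 5, has five generators, with $f_3=|x|^2$. The other four vanish on the coordinate axes. By Theorem 1(1) and Corollary 1, $\gamma$ is admissible if and only if $\gamma_3\le2$. The five conditions of [8] reduce to the classical radial condition $\sum_k(\mathbb Ef_3^{2k})^{-1/4k}=\infty$, and no condition on the other four generators permits a smaller exponent.

### 5.3. Sign changes in the plane

Let $G=\mathbb Z_2^2$ act by sign changes. For the system $(x_1^2,\ x_1^2-x_2^2)$, the vector $(2,2)$ is admissible by Theorem 3. The system $(x_1^2-x_2^2,\ x_1^2-2x_2^2)$ is transversal, and Theorem 1 shows that its admissible set is
$$\big(\{1\}\times[1,2]\big)\cup\big([1,2]\times\{1\}\big).$$
Either exponent can be halved, but the two cannot be lowered together by any amount.

### 5.4. A group for which $(\star)$ is not generically necessary

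Let $G=\{\pm I\}$ act on $\mathbb R^3$. Complete
$$f_1=x_1^2+x_2^2-x_3^2,\qquad f_2=x_1x_3,\qquad f_3=x_2x_3$$
to a basis of the quadratic forms, and take $\gamma=(1,2,2,\infty,\infty,\infty)$. Condition $(\star)$ fails. However, $|x|\le c_T(1+|x_3|)$ on $\{|f_1|\le T\}$, so $f_1,x_1,x_2$ is a chain, and $\gamma$ is admissible.

Both facts persist under small perturbations of $f$. Indeed, $\det(f_2-sf_1)$ has a simple zero at $s=0$. For a nearby system, some $f_2-sf_1$ is therefore a product of linear forms close to $x_1$ and $x_3$. The same applies to $f_3$, with $x_2$ in place of $x_1$. Hence the description of admissible vectors in Theorem 1(3) does not extend to all finite groups.

## 6. Conclusion

The conditions that a generating system requires depend on its real zeros as well as on its degrees. Once Carleman's condition is imposed on some generators, another generator earns the exponent $1/(2kd_n)$ if it has no non-trivial zero in common with them, and the rest need no condition. For transversal systems, this is the only possible gain. Our sufficient conditions can also supply the $G$-determinacy assumed in the maximum entropy convergence theorem of [8].

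Necessity here concerns the exponents as a criterion for all invariant measures. An individual measure may be determinate without satisfying (3.1). We also have not described the admissible vectors of every fundamental system of every compact group. In all the cases settled above, admissibility is equivalent to the existence of a chain, and we do not know whether this holds in general.
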